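# The Price of Universality in Estimating the Residual Waiting Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the estimation, along stopping times, of the conditional expected time to the next zero of a stationary and ergodic binary process whose residual waiting time has a finite moment of known order $\alpha>0$. For $\alpha>2$, Morvai and Weiss showed that consistency for all such processes is compatible with stopping times of density one on renewal processes. We exhibit a class on which universality has a price, and we determine that price. Consider the processes whose first $k$ outputs almost surely have probability at least $k^{-a-o(1)}$, where $a\ge1$. If consistency is required only for processes of this kind, with any finite $a$, the optimal worst case growth exponent of the stopping times is $\max(a,1+1/\alpha)$. If it is required for all ergodic processes with the given moment, the optimal exponent is $a(1+1/\alpha)$. Each lower bound holds with positive probability, on a process that depends on the scheme. We allow a scheme to stop only finitely often on processes outside the class. For $\alpha>2$, the optimal universal scheme can also be made to stop infinitely often on every process with the given moment, with density one in the renewal case.

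## I. INTRODUCTION AND RESULTS

Throughout, $\{X_t\}$ is a two-sided stationary and ergodic process with values in $\{0,1\}$, and $X_s^t=(X_s,\dots,X_t)$. Let $\sigma_t$ be the number of consecutive ones that follow time $t$. The quantity to be estimated, when the law of the process is unknown, is

$$\theta_t=E(\sigma_t\mid X_0^t).$$

Fix $\alpha>0$ and put

$$p=\alpha+1,\qquad \beta=1-\frac1p=\frac{\alpha}{\alpha+1}.$$

Let $\mathcal E_\alpha$ be the class of processes with $E\sigma_0^\alpha<\infty$. Since $P(\sigma_0=l)=P(X_0=0,\sigma_0\ge l)$, these are the processes with $P(X_0=0)>0$ and $E(\sigma_0^p\mid X_0=0)<\infty$. For them $\theta_t$ is finite once a zero has been seen.

A *scheme* decides from $X_0^t$ whether $t$ is a *stop*, and at a stop it gives an estimate $f_t=f_t(X_0^t)$. The successive stops are denoted by $\lambda_1,\lambda_2,\dots$, with $\lambda_n=\infty$ if there are fewer than $n$. The scheme is *consistent* for a process if, almost surely, for every $\epsilon>0$ only finitely many stops have $|f_t-\theta_t|>\epsilon$. We measure the growth of its stopping times by

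$$\Lambda=\limsup_{n\to\infty}\frac{\log\lambda_n}{\log n}.$$

For $\alpha>2$, Morvai and Weiss [11] gave a scheme which stops infinitely often and is consistent for every process in $\mathcal E_\alpha$, and which has $\lambda_n/n\to1$ almost surely for the renewal processes in $\mathcal E_\alpha$. (See also [12].) It tests for the renewal property. Depending on the outcome, it uses either a scheme designed for renewal processes [10] or the recurrence times of Morvai [7],

$$\eta_0=0,\qquad \eta_n=\eta_{n-1}+\min\{t>0:X_t^{\eta_{n-1}+t}=X_0^{\eta_{n-1}}\}.$$

Thus on renewal processes no density is lost by insisting on universal consistency. On other processes the stops can be very sparse, even when the process is very simple. For example, the Thue–Morse sequence has no overlapping occurrences of a block, so its process has $\eta_n\ge2^n-1$.

We ask how far the result of [11] extends to processes of low complexity. Write $\mu(x)$ for the probability of a block $x$, and define the *information exponent* of a process as

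$$\limsup_{k\to\infty}\frac{-\log\mu(X_0^{k-1})}{\log k}.$$

This quantity does not increase under the shift, so it is almost surely constant. It measures zero entropy on a polynomial scale, in the spirit of [4]. Let $\mathcal D_{\alpha,a}$ consist of the processes in $\mathcal E_\alpha$ with exponent at most $a$, and put $\mathcal D_\alpha=\bigcup_{a<\infty}\mathcal D_{\alpha,a}$.

If only $O(k^a)$ blocks of length $k$ have positive probability, then the exponent is at most $a$, by the Borel–Cantelli lemma along powers of two. This covers primitive substitutions, with $a=1$, and codings by boxes of ergodic rotations of the $d$-dimensional torus, with $a=d$.

We now define two schemes, U (universal) and R (restricted). They differ only in how often they try to stop. For integers $1\le i\le j$ put

$$k=2^i,\qquad W=2^j,\qquad I_j=\{2W,\dots,4W-1\},$$

and for $s\le t$ let

$$D(s,t)=\{1\le d\le W: X_{s-d}^{t-d}=X_s^t\}.$$

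Call $t$ *familiar* for $(i,j)$ if $X_t=0$ and $D(t-k+1,t)\neq\emptyset$. At a familiar time, the earlier occurrences vote on the length of the coming run: $\hat\sigma_t$ is the least $l$ that maximizes

$$\sum_{s=t-k+1}^{t}\frac{|\{d\in D(s,t):\sigma_{t-d}=l\}|}{|D(s,t)|}.$$

Since $X_t=0$, all the runs used here have ended by time $t$. For $t\in I_j$, both familiarity and $\hat\sigma_t$ are determined by $X_0^t$.

Let $M=M_{i,j}$ be the largest of the numbers $1,2,4,\dots$ that does not exceed

$$j^{-6}k^\beta\quad\text{for U},\qquad\qquad j^{-6}\min(k,W^\beta)\quad\text{for R}.$$

Fix a set $S_{i,j}\subset I_j$ of $M$ *scheduled* times such that

$$\sup_{|z|=1}\Big|\frac1M\sum_{t\in S_{i,j}}z^t-\frac1{2W}\sum_{t\in I_j}z^t\Big|\le C_0\sqrt{j/M},\tag{1}$$

where $C_0$ is an absolute constant. We verify below that such sets exist. If there is no such $M$, put $S_{i,j}=\emptyset$.

The scheme stops at $t\in I_j$ if, for some $i\le j$, the time $t$ is in $S_{i,j}$, is familiar, and has $\hat\sigma_t\le j$. Its estimate is $\hat\sigma_t$ for the least such $i$. Both schemes depend on $\alpha$, but neither depends on $a$.

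**Theorem 1** Let $\alpha>0$.

(i) Scheme U is consistent for every process in $\mathcal E_\alpha$. For every $a\ge1$ and every process in $\mathcal D_{\alpha,a}$ it satisfies, almost surely,

$$\Lambda\le a\,(1+1/\alpha).$$

If $\alpha>2$, there is a scheme with these two properties which also stops infinitely often for every process in $\mathcal E_\alpha$ and has $\lambda_n/n\to1$ for every renewal process in $\mathcal E_\alpha$, almost surely.

(ii) Scheme R is consistent for every process in $\mathcal D_\alpha$. For every $a\ge1$ and every process in $\mathcal D_{\alpha,a}$ it satisfies, almost surely,

$$\Lambda\le\max(a,\,1+1/\alpha).$$

Our main result is that neither exponent can be lowered.

**Theorem 2** Let $\alpha>0$ and $1\le a<\infty$.

(i) Suppose a scheme is consistent for every process in $\mathcal E_\alpha$, or merely for those of zero entropy. Then there is a process in $\mathcal D_{\alpha,a}$ for which, with positive probability,

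$$\Lambda\ge a\,(1+1/\alpha).$$

(ii) Suppose a scheme is consistent for every process in $\mathcal D_\alpha$. Then there is a process in $\mathcal D_{\alpha,a}$ for which, with positive probability,

$$\Lambda\ge\max(a,\,1+1/\alpha).$$

Universality therefore multiplies the optimal exponent by exactly $\min(a,1+1/\alpha)$, which exceeds one whenever $a>1$. In particular, no almost surely consistent test can recognize $\mathcal D_\alpha$ within $\mathcal E_\alpha$. Running R only when such a test accepts would contradict Theorem 2(i). Density one is impossible already on $\mathcal D_{\alpha,1}$, and the optimal universal exponent depends on the assumed moment for every value of $\alpha$.

The closest earlier negative results known to us concern stopping at nearly all times. Bailey [1] and Ryabko [15] showed that the conditional probability of the next symbol cannot be estimated universally at every time. Morvai and Weiss [8] showed that a universal scheme for that problem cannot eventually stop at every time on all Markov chains. They also showed [10, Theorem 4] that without a moment condition, $\theta_t$ cannot be estimated with density one for all renewal processes. None of these statements excludes linear growth of $\lambda_n$. On the positive side, [9] obtains polynomial stopping times for bounded functions of the next symbol, with consistency under an almost sure continuity assumption.

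Three ideas in our proofs come from elsewhere. The vote is a shift-averaged form of the halving algorithm [2], [6]. Random sets with small exponential sums, as in (1), were used in ergodic theory by Bourgain [3]. Building a counterexample by successive small modifications goes back, in this subject, to [1] and [15].

## II. PROOF OF THEOREM 1

After constructing the scheduled times, we bound the probability of a wrong vote. We then prove the consistency of the two schemes, and finally count their stops. The letter $C$ denotes constants that may depend on the process. By Hölder's inequality, every event $B\subset\{X_t=0\}$ satisfies

$$E\big((\sigma_t+j)\mathbf 1_B\big)\le Cj\,P(B)^\beta.\tag{2}$$

**Step 0.** We show that sets satisfying (1) exist.

Cut $I_j$ into $M$ equal intervals, and choose one point from each, uniformly and independently. For fixed $z$, the expression inside the absolute value in (1) has mean zero. By Hoeffding's inequality, its real and imaginary parts each exceed $4\sqrt{j/M}$ in absolute value with probability at most $2e^{-8j}$.

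Since $4W^2e^{-8j}<1$, some choice works at all the roots of unity of order dividing $W^2$. The expression has Lipschitz constant at most $8W$ on the circle. Passing to the nearest root therefore costs at most $8\pi/W\le8\pi\sqrt{j/M}$.

**Step 1.** We show that, for each $(i,j)$ and each $t$,

$$P(t\text{ is familiar and }\hat\sigma_t\ne\sigma_t)\le 4j/k.\tag{3}$$

If $X_t=0$ and $D(s,t)\neq\emptyset$, let $e(s,t)$ be the proportion of $d\in D(s,t)$ with $\sigma_{t-d}\ne\sigma_t$. Otherwise put $e(s,t)=0$. In the first case let $t'=t+\sigma_t+1$ be the position of the next zero. Then $D(s,t')=\{d\in D(s,t):\sigma_{t-d}=\sigma_t\}$, so

$$e(s,t)=1-\frac{|D(s,t')|}{|D(s,t)|}\le\sum_{|D(s,t')|<r\le|D(s,t)|}\frac1r .$$

Summing over successive zeros gives $\sum_{t\ge s}e(s,t)\le1+\ln W\le2j$.

When the vote is wrong, the true value has received at most half of the total weight $k$. Hence $\sum_{s=t-k+1}^te(s,t)\ge k/2$. By stationarity, the expectation of this sum equals $E\sum_{u=0}^{k-1}e(0,u)$, which is at most $2j$. This proves (3).

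Both schemes have $|S_{i,j}|\le j^{-6}k$. So (3) and the Borel–Cantelli lemma show that, almost surely, only finitely many scheduled votes are wrong.

**Step 2.** We show that U is consistent on $\mathcal E_\alpha$.

Whether $t$ is a stop, and the value $f_t\in[0,j]$ at a stop $t\in I_j$, are determined by $X_0^t$. Jensen's inequality, (2) and (3) give

$$E\sum_{t\text{ a stop}}|f_t-\theta_t|\le E\sum_{t\text{ a stop}}|f_t-\sigma_t|\le\sum_j\sum_{i\le j}j^{-6}k^\beta\cdot Cj\,(4j/k)^\beta<\infty .$$

Thus the errors are almost surely summable.

**Step 3.** We show that R is consistent on $\mathcal D_\alpha$.

Let $\tilde\sigma_t$ be the least among the most probable values of $\sigma_t$ given $X_0^t$, and put

$$B_{j,t}=\{X_t=0,\ \mu(X_0^t)\ge2^{-j^2},\ \sigma_t\ne\tilde\sigma_t\}.$$

We claim that $P(B_{j,t+1})\le P(B_{j,t})$. On any event determined by $X_0^{t+1}$, the guess $\tilde\sigma_{t+1}$ is wrong no more often than the best guess based on $X_1^{t+1}$. Also $\mu(X_1^{t+1})\ge\mu(X_0^{t+1})$. The claim now follows by stationarity.

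If $B_{j,t}$ occurs, the actual value of $\sigma_t$ has conditional probability at most $1/2$. So $\mu(X_0^{t'})\le\mu(X_0^t)/2$ at the next zero $t'$. Hence, for fixed $j$, at most $j^2+1$ of these events occur. Together with the claim, this gives

$$P(B_{j,t})\le\frac{j^2+1}{t+1}\le\frac{j^2}{W}\qquad(t\in I_j).$$

There are at most $j^{-5}W^\beta$ scheduled times in $I_j$. By (2),

$$\sum_j\ \sum_{t\in I_j\text{ scheduled}}E\big((\sigma_t+j)\mathbf 1_{B_{j,t}}\big)\le C\sum_jj^{-2}<\infty .$$

It follows that, almost surely, along the scheduled times $B_{j,t}$ occurs finitely often and $E((\sigma_t+j)\mathbf 1_{B_{j,t}}\mid X_0^t)\to0$.

Since the information exponent is finite, almost surely $\mu(X_0^t)\ge2^{-j^2}$ for all $t\in I_j$ once $j$ is large. Using Step 1 as well, every sufficiently late stop $t\in I_j$ has $f_t=\sigma_t=\tilde\sigma_t\le j$. At such stops,

$$|\theta_t-f_t|=|E(\sigma_t-\tilde\sigma_t\mid X_0^t)|\le E\big((\sigma_t+j)\mathbf 1_{B_{j,t}}\mid X_0^t\big)\to0 .$$

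**Step 4.** We bound $\Lambda$ for both schemes.

Take a process in $\mathcal D_{\alpha,a}$ and numbers $a<b<c$. Put $i=\lfloor j/c\rfloor$, so that $k^b=o(W)$ as $j\to\infty$. Write $\mu_0=P(X_0=0)$. Choose $K$ so large that

$$P(X_0=0,\ \sigma_0\le K)>\tfrac34\mu_0,\qquad P\big(\mu(X_0^{l-1})\ge l^{-b}\text{ for all }l\ge K\big)>1-\tfrac14\mu_0 .$$

Apply the ergodic theorem to the first event on $I_j$, and to the second on $I_j-k+1$. Almost surely, for large $j$, a proportion at least $\mu_0/2$ of the times $t\in I_j$ satisfy

$$X_t=0,\qquad\sigma_t\le K,\qquad\mu(X_{t-k+1}^t)\ge k^{-b}.$$

At most $k^b$ blocks have probability at least $k^{-b}$. Two unfamiliar zeros that end the same block of length $k$ are more than $W$ apart. Hence all but $2k^b=o(W)$ of the times just counted are familiar.

Let $Z_t$ indicate that $t$ is familiar and $\sigma_t\le K$. Its average over $I_j$ is eventually at least $\mu_0/3$. For fixed $j$ the sequence $\{Z_t\}$ is stationary. By its spectral representation and (1), its averages over $S_{i,j}$ and over $I_j$ differ in mean square by at most $C_0^2j/M_{i,j}$.

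This bound is summable over large $j$, so the average over $S_{i,j}$ is eventually at least $\mu_0/4$, almost surely. By Step 1, for large $j$ every $t\in S_{i,j}$ with $Z_t=1$ has $\hat\sigma_t=\sigma_t\le j$, and is therefore a stop.

The number of stops before time $4W$ is thus at least $W^{\beta/c-o(1)}$ for U, and at least $W^{\min(1/c,\beta)-o(1)}$ for R. Letting $c\downarrow a$ gives the two bounds on $\Lambda$.

Finally, if $\alpha>2$, add to the stops of U those of the scheme of [11], using its estimates at the added stops. The resulting scheme is consistent on $\mathcal E_\alpha$, and its $n$th stop is no later than that of either component. Theorem 1 is proved.

## III. PROOF OF THEOREM 2

Fix the scheme. We treat the two parts together, calling them Case (i) and Case (ii). In Steps 0–2 we find a periodic process near which the scheme is uniformly accurate. In Steps 3–5 we show that this accuracy forces it to stop rarely on certain nearby processes. Step 6 repeats this at infinitely many scales. The auxiliary notation of Section II is not used here.

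**Step 0.** We pass to run lengths and define a family of processes.

Let $Y=\{Y_i\}$ be a stationary sequence of nonnegative integers with $EY_1^p<\infty$. We run the scheme on

$$0\,1^{Y_1}\,0\,1^{Y_2}\,0\cdots .$$

If $Y$ is ergodic, the usual tower construction shows that this sequence has the law of a process in $\mathcal E_\alpha$ conditioned on $X_0=0$. By Abramov's formula, that process has zero entropy if $Y$ does.

*Run $i$* consists of the $i$th zero and the $Y_i$ ones after it. At the time $t$ when $z$ of these ones have been seen,

$$\theta_t=E(Y_i-z\mid Y_1^{i-1},\,Y_i\ge z).$$

Let $\nu(i)$ be the number of stops during the first $i$ runs. It is a function of $Y_1^i$. Call a stop *bad* if $|f_t-\theta_t|>1/3$, and let $\operatorname{err}_m(Y)$ be the probability of a bad stop at some time $t\ge m$.

Suppose the finite-dimensional laws of $Y^{(n)}$ converge to those of $Y$, with bounded $p$th moments. Then

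$$\operatorname{err}_m(Y)\le\liminf_{n\to\infty}\operatorname{err}_m(Y^{(n)}).\tag{4}$$

Indeed, a data string corresponds to an event $\{Y_1^{i-1}=y,\,Y_i\ge z\}$. The probability of this event converges, and by uniform integrability so does the integral of $Y_i$ over it. A string of positive probability that ends in a bad stop for $Y$ therefore does so for $Y^{(n)}$ when $n$ is large. Applying this to finite families of strings gives (4).

A *pattern* is a function $w:\mathbb Z\to\{0,1,\dots\}$ with a specified period $q(w)$, not necessarily the least one. We identify it with the process $Y_i=w(\phi+i)$, where the *phase* $\phi$ is uniform modulo $q(w)$.

A *move* replaces $w$ by a pattern $w'\ge w$ whose period is a multiple of $q(w)$ and is at least $2q(w)$. Its *size* is the $p$th root of the average of $(w'-w)^p$. Its *frequency* is the proportion of positions at which $w'\neq w$. The frequency is at most the $p$th power of the size.

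A chain of moves $w^0\to w^1\to\cdots$ with summable sizes has a limit. Take $\phi$ with Haar distribution on the inverse limit of the groups $\mathbb Z/q(w^s)\mathbb Z$, and put $Y_i=\lim_sw^s(\phi+i)$. The limit exists almost surely and in $L^p$. As a factor of an ergodic rotation of a compact group, $Y$ is ergodic and has zero entropy.

**Step 1.** We bound the information exponent of a limit.

Write $q_s=q(w^s)$. We show that if the move $w^{s-1}\to w^s$ has frequency at most $q_s^{-1/A}$ for all large $s$, then the binary process of the limit has exponent at most $A$.

Put $l_s=\lfloor q_{s+1}^{1/A}/s^2\rfloor$. The periods at least double at each move. So $Y_1^{l_s}$ differs from the corresponding block of $w^s$ with probability $O(s^{-2})$.

The pattern $w^s$ has at most $q_s$ blocks of length $l_s$. Those whose probability under $Y$ is less than $1/(s^2q_s)$ have total probability at most $s^{-2}$. Hence, almost surely, for all large $s$ the observed block $Y_1^{l_s}$ has probability at least $1/(s^2q_s)$.

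Given a large $l$, take the least $s$ with $l\le l_s$. Then $2^s\le q_s\le(s^2l)^A$, so $s=O(\log l)$. Thus the observed block $Y_1^l$ has probability at least $l^{-A-o(1)}$. This block determines $X_0^{l-1}$, so the exponent is at most $A$ on $\{X_0=0\}$. Since the exponent is almost surely constant, the assertion follows.

**Step 2.** We find a pattern near which the scheme is uniformly accurate.

In Case (i), call every move *admissible*. In Case (ii), call a move $w\to w'$ admissible if its frequency is at most $q(w')^{-1/(a+2)}$. By Steps 0 and 1, in either case the scheme is consistent for the limit of every admissible chain with summable sizes.

Put $\delta=1/50$. We claim that there are a pattern $u$, a number $\varepsilon>0$ and an integer $m$ such that

$$\operatorname{err}_m(w)\le\delta\tag{5}$$

for every $w$ obtained from $u$ by a nonempty finite admissible chain of total size at most $\varepsilon$.

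Suppose not. Start with $u^0\equiv0$ and $\varepsilon_0=1$. Given $u^m$ and $\varepsilon_m$, choose an admissible chain of total size at most $\varepsilon_m/2$ from $u^m$ to a pattern $u^{m+1}$ with $\operatorname{err}_m(u^{m+1})>\delta$. By (4), there is $0<\varepsilon_{m+1}\le\varepsilon_m/2$ such that $\operatorname{err}_m(Y)>\delta$ whenever $Y$ can be coupled with $u^{m+1}$ at $L^p$ distance at most $\varepsilon_{m+1}$ in each coordinate.

The limit of the concatenated chains satisfies this condition for every $m$. It therefore has infinitely many bad stops with probability at least $\delta$, which contradicts consistency.

In Steps 3–5, $w$ is either $u$ or a fixed pattern obtained from $u$ by admissible moves of total size less than $\varepsilon/2$. We use a large integer parameter $\ell$, and all asymptotic notation refers to $\ell\to\infty$. Thus (5) applies, for large $\ell$, after further admissible moves of total size $o(1)$.

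**Step 3.** We modify $w$ so that its phase can be read from the data.

Put

$$k_s=2^s\ell^2q(w)\quad(0\le s\le\ell),\qquad k=k_\ell,$$

$$d=\lfloor(a-1)\ell\rfloor+3,\qquad N=2^dk,\qquad L=\lfloor k^{1/p}\rfloor .$$

Then $\ell=O(\log k)$, $N=k^{a+o(1)}$ and $N\ge8k$. Let $K=\max w$.

For $s=1,\dots,\ell$ in turn, raise the value at all positions congruent to $k_{s-1}$ modulo $k_s$ to $K+s$. These sets of positions are disjoint. The $s$th move has period $k_s$, frequency $1/k_s$, and size at most $(K+s)k_s^{-1/p}$. The sum of these sizes is $O(\ell^{-2/p})$.

Next, for each $0\le c<2^d$, write the $d$ binary digits of $c$ at the positions $ck+1,\dots,ck+d$ modulo $N$. Use the values $K+\ell+1$ and $K+\ell+2$ for the two digits. Since $d<k_0$, these positions have not been used before. This move has period $N$, frequency $d/k$ and size $o(1)$.

Call the resulting pattern $v$. For large $\ell$, all these moves are admissible, $\max v\le2\ell<L$, and $k_1\ge m$. Moreover:

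(A) Any $k_s$ consecutive values of $v$, where $1\le s\le\ell$, include $K+s$. They therefore determine their position modulo $k_s$.

(B) Any $2k$ consecutive values of $v$ include a complete string of $d$ digits. They therefore determine their position modulo $N$.

**Step 4.** We show that under $v$ the first $2k$ runs contain few stops:

$$P_v\big(\nu(2k)>\ell^7k^\beta\big)\le2\delta+o(1).\tag{6}$$

We compare $v$ with a pattern containing long runs, which are unlikely to be seen but which change the conditional expectation. Put

$$J=\lfloor L/(4\ell)\rfloor,\qquad\rho_0=\frac{J}{\ell^3k}.$$

For $1\le s\le\ell$ and $r\in\mathbb Z/k_s\mathbb Z$, let $\xi(s,r)$ be independent bits with mean $\rho_0$. Call a position $r$ *marked* if $\xi(s,r\bmod k_s)=1$ for some $s$. The marked set has period $k$. The number $h$ of marked positions in one period has mean at most $J/\ell^2$. Hence $h\le J/\ell$ except with probability $1/\ell$.

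Suppose that $h\le J/\ell$. For each marked residue modulo $N$, choose one of its $J$ lifts modulo $NJ$, in such a way that any two chosen lifts are more than $2k$ apart. This can be done greedily. At most $5h<J$ marked residues lie within $2k$ of a given one, and the lift of each excludes at most one choice, because $N>4k$.

Let $v'$ be the pattern of period $NJ$ obtained by adding $L$ to $v$ at the chosen lifts. This move has frequency $h/(kJ)\le1/(\ell k)$ and size at most $\ell^{-1/p}$. It is admissible, since $NJ\le k^{a+2}$. So (5) holds for both $v$ and $v'$.

Take a uniform phase modulo $NJ$, independent of $\xi$, for $v'$, and use its reduction $\phi$ modulo $N$ for $v$. The first $2k$ runs of $v$ and $v'$ then agree except with probability at most $2/\ell$.

For $k_1<i\le2k$, choose $s$ with $k_s<i\le2k_s$, and call run $i$ *exposed* if $\xi(s,(\phi+i)\bmod k_s)=1$. Given $\phi$, different runs use different bits. They are therefore exposed independently, each with probability $\rho_0$.

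Suppose run $i$ is exposed. Let $y=(v(\phi+1),\dots,v(\phi+i-1))$, and let $\Phi$ be the set of phases of $v$ that produce $y$. By (A), $\psi+i$ is marked for every $\psi\in\Phi$.

The entries of $y$ are less than $L$, so at most $J|\Phi|$ phases of $v'$ produce $y$. For each $\psi\in\Phi$, consider the phase of $v'$ that puts run $i$ on the chosen lift of $\psi+i$. It produces $y$, by the separation of the lifts, and it gives $Y_i\ge L$. Thus

$$P_{v'}(Y_i\ge L\mid Y_1^{i-1}=y)\ge1/J .$$

Conditioning also on $Y_i\ge z$, where $z\le2\ell$, can only increase this probability. Hence

$$E_{v'}(Y_i-z\mid Y_1^{i-1}=y,\ Y_i\ge z)\ge\frac{L-2\ell}{J}\ge3\ell .$$

Under $v$, the corresponding expectation is at most $2\ell$. So when the first $2k$ runs agree, a stop in an exposed run is bad for at least one of $v$ and $v'$. It follows that under $v$ the probability of a stop in an exposed run is at most $2\delta+3/\ell$.

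On the other hand, the probability that more than $\ell/\rho_0$ of the runs $k_1<i\le2k$ contain stops, with none of these runs exposed, is at most $e^{-\ell}$. Each run occupies at most $2\ell+1$ times. Except with probability $2\delta+o(1)$, we therefore have

$$\nu(2k)\le(2\ell+1)(k_1+\ell/\rho_0)=O(\ell^6k^\beta).$$

This proves (6).

**Step 5.** We show that after random lengthening of the runs, the first $N$ runs contain few stops.

This is where the two cases differ. Put

$$(\kappa,\gamma)=(1/L,\ \beta)\ \text{ in Case (i)},\qquad(\kappa,\gamma)=(1,\ 1)\ \text{ in Case (ii)},$$

and let $\rho=1/(\kappa\ell k)$. For large $\ell$, we have $\rho\le1/2$ and $\ell/\rho=O(\ell^2k^\gamma)$.

Let $\omega(r,g)$, for $r\in\mathbb Z/N\mathbb Z$ and $g\ge0$, be independent bits, with mean $\rho$ if $g=0$ and mean $1/2$ if $g\ge1$. Let $\phi$ be an independent uniform phase. Given $\omega$ and $\phi$, take independent nonnegative integers $G_i$ with

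$$P(G_i\ge g+1\mid G_i\ge g)=\kappa\,\omega(\phi+i,g),$$

and set

$$Y_i=v(\phi+i)+LG_i .$$

Write $Q_\omega$ for the law given $\omega$, under which $Y$ is stationary, and $\mathbf P$ for the joint law. Under $\mathbf P$ the variables $\phi,G_1,\dots,G_N$ are independent, and

$$\mathbf P(G_i\ge g)=\frac1{\ell k}\Big(\frac\kappa2\Big)^{g-1}\quad(g\ge1),\qquad \mathbf E(LG_i)^p=O(1/\ell).\tag{7}$$

We first check that $\operatorname{err}_m(Q_\omega)\le\delta$ outside a set of $\omega$ of probability $o(1)$. By (7) and Markov's inequality, outside such a set

$$E_{Q_\omega}(LG_1)^p\le\ell^{-1/2},\qquad Q_\omega(G_1>0)\le1/k .$$

In Case (ii), $G_i$ is a function of $\phi+i$ once $\omega$ is fixed. So $Q_\omega$ is a pattern. With period $2N$, it is obtained from $v$ by an admissible move of size $o(1)$, and (5) applies.

In Case (i), sample $G_1,G_2,\dots$ with $\phi=0$. Form the pattern of period $nN$ that equals $v(r)+LG_r$ for $1\le r\le nN$. Successive blocks of $N$ of the $G_r$ are independent and identically distributed. By the ergodic theorem, almost surely the finite-dimensional laws of these patterns converge to those of $Q_\omega$ as $n\to\infty$. The sizes of the moves from $v$ converge to a number at most $\ell^{-1/(2p)}$. Now (5) and (4) give the assertion.

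Next, divide run $i$ into *segments* according to the number $z$ of its ones that have been seen. Segment $0$ consists of the times with $z\le v(\phi+i)$. For $1\le g\le G_i$, segment $g$ consists of those with

$$v(\phi+i)+(g-1)L<z\le v(\phi+i)+gL .$$

If $i>2k$, the earlier run lengths, reduced modulo $L$, determine $\phi$ by (B). At a time $t$ in segment $g$, let $b_t=v(\phi+i)+gL-z$ be the time remaining in the segment. Under $Q_\omega$,

$$\theta_t=b_t\ \text{ if }\omega(\phi+i,g)=0,\qquad\theta_t\ge b_t+\kappa L\ge b_t+1\ \text{ if }\omega(\phi+i,g)=1.\tag{8}$$

No bit of $\omega$ is used twice in the first $N$ runs. Under $\mathbf P$ we may thus generate these runs segment by segment, drawing $\omega(\phi+i,g)$ only at the end of its segment. That bit is independent of everything generated earlier, including the stops and estimates within the segment.

Consider a segment in a run $2k<i\le N$ that contains a stop, and let $t$ be its first stop. Call the segment *lost* if $f_t\ge b_t+1/2$ and its bit is $0$, or if $f_t<b_t+1/2$ and its bit is $1$. By (8), a lost segment contains a bad stop for $Q_\omega$. Therefore

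$$\mathbf P(\text{some segment is lost})\le\delta+o(1).$$

Given the past, a segment containing a stop is lost with probability at least $\rho$ if $g=0$, and with probability $1/2$ if $g\ge1$. This has two consequences for the runs $2k<i\le N$.

- The probability of a stop in any segment with $g\ge1$ is at most $2\delta+o(1)$, as is seen by considering the first such segment.
- The probability that more than $\ell/\rho$ segments with $g=0$ contain stops is at most $\delta+o(1)+e^{-\ell}$.

Outside these two events,

$$\nu(N)-\nu(2k)\le(2\ell+1)\ell/\rho=O(\ell^3k^\gamma).$$

Finally, $G_1=\dots=G_{2k}=0$ except with probability $2/\ell$, so (6) also holds under $\mathbf P$. The event

$$\mathcal S=\{\nu(2k)\le\ell^7k^\beta,\quad\nu(N)\le\ell^8k^\gamma\}$$

therefore satisfies

$$\mathbf P(\mathcal S^c)\le5\delta+o(1)=\tfrac1{10}+o(1).\tag{9}$$

**Step 6.** We construct the required process.

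Let $\Gamma(r)$, for $r\in\mathbb Z/N\mathbb Z$, be independent with the law in (7). Consider the pattern $w^*=v+L\Gamma$, with period $2N$. Averaged over $\Gamma$, its first $N$ runs have the same law as under $\mathbf P$.

By (9) and Markov's inequality, $P_{w^*}(\mathcal S^c)>1/4$ holds with probability at most $2/5+o(1)$. By (7), except with probability $o(1)$, the move $v\to w^*$ has size at most $\ell^{-1/(2p)}$ and frequency at most $1/k$. We can therefore fix $\Gamma$ so that these two bounds hold and

$$P_{w^*}(\mathcal S)\ge3/4 .$$

Call the passage from $w$ to $w^*$ a *round*. Its moves are admissible and have total size $o(1)$. Since $N=k^{a+o(1)}$, for any $A>a$ and all large $\ell$, each of its moves has frequency at most $q^{-1/A}$, where $q$ is the period after that move.

Starting from $u$, perform rounds $j=1,2,\dots$, with parameters $\ell_j$ and $N_j$ and events $\mathcal S_j$. Choose $\ell_j\to\infty$ so fast that:

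- the total size of round $j$ is less than $2^{-j-1}\min(\varepsilon,1)$;
- it is also less than $2^{-j}/(4N_{j'})$ for every $j'<j$;
- each move of round $j$ has frequency at most $q^{-1/(a+1/j)}$.

The first condition allows Steps 3–5 to be repeated indefinitely, and gives a limit $Y$. By the third condition and Step 1, the binary process of $Y$ belongs to $\mathcal D_{\alpha,a}$.

By the second condition, the moves after round $j$ have total frequency at most $1/(4N_j)$. They change the first $N_j$ runs with probability at most $1/4$. Thus $\mathcal S_j$ has probability at least $1/2$ under $Y$ for every $j$. By Fatou's lemma, infinitely many of these events occur with probability at least $1/2$.

The first $i$ runs occupy at least $i$ times. So on $\mathcal S_j$, with the parameters of round $j$,

$$\lambda_{\lfloor\ell^7k^\beta\rfloor+1}\ge2k,\qquad\lambda_{\lfloor\ell^8k^\gamma\rfloor+1}\ge N=k^{a+o(1)} .$$

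Since $\ell=O(\log k)$, the stationary binary process satisfies

$$\Lambda\ge\max(1/\beta,\ a/\gamma)$$

with probability at least $P(X_0=0)/2$. The right side equals $a(1+1/\alpha)$ in Case (i), and $\max(a,1+1/\alpha)$ in Case (ii). Theorem 2 is proved.

Further schemes for the residual waiting time of renewal processes, including rates of convergence, are given in [13] and [14]. Mistake bounds for predicting every symbol of a highly repetitive individual sequence are given in [5].

#### REFERENCES

[1] D. H. Bailey, *Sequential Schemes for Classifying and Predicting Ergodic Processes*. Ph.D. thesis, Stanford University, 1976.

[2] J. M. Barzdin, R. V. Freivalds, "On the prediction of general recursive functions," *Soviet Mathematics Doklady*, vol. 13, pp. 1224–1228, 1972.

[3] J. Bourgain, "On the maximal ergodic theorem for certain subsets of the integers," *Israel Journal of Mathematics*, vol. 61, pp. 39–72, 1988.

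[4] S. Ferenczi, "Measure-theoretic complexity of ergodic systems," *Israel Journal of Mathematics*, vol. 100, pp. 189–207, 1997.

[5] V. Kosoy, "Stringological sequence prediction I: efficient algorithms for predicting highly repetitive sequences," arXiv:2603.26852, 2026.

[6] N. Littlestone, "Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm," *Machine Learning*, vol. 2, pp. 285–318, 1988.

[7] G. Morvai, "Guessing the output of a stationary binary time series," in *Foundations of Statistical Inference* (Eds. Y. Haitovsky, H. R. Lerche, Y. Ritov), Physica-Verlag, pp. 207–215, 2003.

[8] G. Morvai, B. Weiss, "Limitations on intermittent forecasting," *Statistics and Probability Letters*, vol. 72, pp. 285–290, 2005.

[9] G. Morvai, B. Weiss, "Prediction for discrete time series," *Probability Theory and Related Fields*, vol. 132, pp. 1–12, 2005.

[10] G. Morvai, B. Weiss, "On universal estimates for binary renewal processes," *Annals of Applied Probability*, vol. 18, pp. 1970–1992, 2008.

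[11] G. Morvai, B. Weiss, "Estimating the residual waiting time for binary stationary time series," *IEEE Information Theory Workshop on Networking and Information Theory*, pp. 67–70, 2009.

[12] G. Morvai, B. Weiss, "Inferring the residual waiting time for binary stationary time series," *Kybernetika*, vol. 50, pp. 869–882, 2014.

[13] G. Morvai, B. Weiss, "A versatile scheme for predicting renewal times," *Kybernetika*, vol. 52, pp. 348–358, 2016.

[14] G. Morvai, B. Weiss, "Universal rates for estimating the residual waiting time in an intermittent way," *Kybernetika*, vol. 56, pp. 601–616, 2020.

[15] B. Ya. Ryabko, "Prediction of random sequences and universal coding," *Problems of Information Transmission*, vol. 24, pp. 87–96, 1988.
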